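# Node-Dependent Widths Give Interpolation RBF Networks Optimal Accuracy and Subpolynomial Condition Numbers

Claude

*Autonomous unpublished manuscript*

***Abstract*— Gaussian radial basis function (RBF) networks usually trade accuracy against conditioning: narrow neurons stop converging, and wide neurons make the interpolation matrix nearly singular. This paper shows that the conflict disappears asymptotically, up to a subpolynomial factor, when each neuron has its own width. For any $N$ distinct nodes with fill distance $h$ in a fixed bounded Lipschitz domain, we construct widths that depend only on the nodes and the domain. The network has exactly one isotropic Gaussian centered at each node. Its Lebesgue constant is bounded, and its uniform error on $C^r$ has the optimal order $h^r$ for every $r>0$ simultaneously. The condition number of its interpolation matrix in the maximum norm is at most $\exp(C\sqrt{\ln N\ln\ln N})=N^{o(1)}$. Once the widths are given, the weights can be trained to any fixed inverse polynomial accuracy in $N^{1+o(1)}$ operations. The constants depend on the domain and the dimension and are very large.**

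***Index Terms*— Condition number, interpolation networks, Lebesgue constant, radial basis functions, trade-off principle, width parameters.**

## I. Introduction

An interpolation RBF network places one Gaussian neuron at each data node and solves a square linear system for the output weights. The widths of the neurons determine both the difficulty of this system and the error between the nodes. Huan, Hien and Tue [1], [2] choose them so that the matrix is diagonally dominant, and then train by simple iteration. In the experiments of [1], the error decreases as the width increases, until the iteration diverges. This raises the question whether some choice of widths gives both easy training and the best possible accuracy.

Experience with a common width suggests that none does. On the infinite grid $h\mathbb Z^d$, Gaussians of width $\sigma h$ reproduce constants with an error of order $e^{-\pi^2\sigma^2}$ [3], while the condition number has order $e^{d\pi^2\sigma^2/4}$. An algebraically small error therefore costs an algebraically large condition number. Saturation is worse on an interval [4]. A width independent of $h$ gives optimal orders on the infinite grid, up to logarithms in the uniform norm [5], but the condition number then grows exponentially. Schaback's trade-off principle [6] establishes a conflict of this kind for symmetric kernel matrices in general. Recent sharp results on optimal shape parameters concern finitely smooth kernels and leave the Gaussian open [7].

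Node-dependent widths have long been observed to improve accuracy and conditioning [8], [9]. The available theory concerns invertibility, by perturbation [10] or for random widths [11]. Convergence theories exist for other architectures, including variably scaled symmetric kernels [12], least squares with exterior centers [13], and nonlinear approximation with free centers [14]. Multilevel residual correction [15], [16] solves a separate system on each level and reuses centers. For Gaussians, a periodic quasi-interpolation version is analyzed in [17]. We know of no earlier result giving optimal orders together with subpolynomial conditioning for the square Gaussian system.

We prove such a result for arbitrary nodes. As in a hierarchical basis [18], the nodes are divided into levels of decreasing width. The difficulty is that narrow neurons which approximate smooth functions also approximate the wider neurons, and this tends to make the matrix singular. We resolve it by choosing the widths near each coarse node so that all nearby finer neurons are annihilated by one functional that acts like a point evaluation. Its norm does not depend on the ratio between consecutive scales. The coarse part of the network can then be recovered from the data with little loss, even when the levels are far apart.

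Section II states the results. Section III constructs the widths, and Section IV proves the error, stability and complexity bounds. Section V concludes.

## II. Interpolation RBF Networks and the Main Result

### A. Interpolation RBF Network

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. We use only the following property: there are $c_\Omega,r_0\in(0,1]$ such that

$$\Omega\cap B(x,r)\ \text{contains a ball of radius } c_\Omega r\qquad(x\in\overline\Omega,\ 0<r\le r_0).\tag{1}$$

Let $X=\{x^1,\dots,x^N\}\subset\overline\Omega$ consist of $N\ge3$ distinct nodes, with fill distance $h=\sup_{x\in\Omega}\min_k|x-x^k|$. Comparing volumes gives $h\ge cN^{-1/d}$. The network and its interpolation matrix are

$$\varphi(x)=\sum_{k=1}^Nw_ke^{-|x-x^k|^2/\sigma_k^2},\qquad \Phi=\big(e^{-|x^i-x^k|^2/\sigma_k^2}\big)_{i,k=1}^N .$$

When $\Phi$ is invertible, $I_Xf$ denotes the network that agrees with $f$ on $X$. The matrix norm $\|\cdot\|_\infty$ is the maximum absolute row sum. The space $C^r(\mathbb R^d)$ carries its usual norm, which is a Hölder norm for fractional $r$.

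### B. Main Result

*Theorem 1:* To every such $X$ one can assign widths $\sigma_1,\dots,\sigma_N>0$, depending only on $X$ and $\Omega$, for which $\Phi$ is invertible and the following hold.

1) For all data, $\ \sup_\Omega|I_Xf|\le C\max_X|f|$.

2) For every $r>0$ and $f\in C^r(\mathbb R^d)$,
$$\sup_\Omega|f-I_Xf|\le C_r\,h^r\,\|f\|_{C^r}.$$

3) The condition number satisfies
$$\|\Phi\|_\infty\|\Phi^{-1}\|_\infty\le R_N:=\exp\big(C\sqrt{\ln N\,\ln\ln N}\big).$$

Here $C$ depends only on $\Omega$, and $C_r$ only on $\Omega$ and $r$.

No separation of the nodes is assumed. The order $h^r$ cannot be improved by any method using these data, since a bump of height $ch^r$ and bounded $C^r$ norm fits between the nodes. Parts 1) and 2) also give uniform convergence for every continuous $f$ as $h\to0$.

*Corollary 2:* Fix $\Omega$ and $k>0$. Given the nodes and the widths constructed below, one can compute in $N^{1+o(1)}$ operations a network $\varphi$ with $\sup_\Omega|\varphi-I_Xf|\le CN^{-k}\max_X|f|$. Real arithmetic, rounding and elementary functions are counted at unit cost.

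## III. New Choice of Widths

Gaussians are extended to $\mathbb C^d$ by replacing $|x|^2$ with $x\cdot x$. For an entire function $F$, put

$$\Omega_\ell=\{x\in\mathbb C^d:\operatorname{dist}(x,\Omega)<\ell\},\qquad \|F\|_\ell=\sup_{\Omega_\ell}|F| .$$

### A. Equally Spaced Nodes with Gaps

Let $\sigma\ge1$ and $g(x)=e^{-x\cdot x/\sigma^2}$. For a finite set $\mathcal L\subset\mathbb Z^d$, let $\Gamma=(g(k-l))_{k,l\in\mathcal L}$. The cardinal functions are $\chi_l=\sum_k\Gamma^{-1}_{lk}g(\cdot-k)$.

*Lemma 3:* There are $C_0,c_0>0$, depending only on $d$, such that the following hold with $\gamma=c_0/\sigma^2$.

1) We have $|\Gamma^{-1}_{kl}|\le e^{C_0\sigma^2-\gamma|k-l|}$. Also $|\chi_l(x)|\le e^{C_0\sigma^2-\gamma|x-l|}$ for $|\operatorname{Im}x|\le1$.

2) There is a sequence $(\nu_l)_{l\in\mathbb Z^d}$ with $|\nu_l|\le e^{C_0\sigma^2-\gamma|l|}$ and $\sum\nu_l=1$ such that $\sum_l\nu_lg(l-k)=0$ for $k\in\mathbb Z^d\setminus\{0\}$. It satisfies $|\sum\nu_le^{a\cdot l}|\le2$ for $a\in\mathbb C^d$, $|a|\le\gamma/2$.

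3) For each $C_1\ge1$ there are $c_1>0$ and $c_2\in(0,c_0/2]$, depending only on $d$ and $C_1$, with the following property for large $\sigma$. Let $n=\lfloor c_1\sigma^2\rfloor$, $x\in\mathbb C^d$, $x_0\in\mathbb R^d$ and $|x-x_0|\le1$. Suppose $\mathcal L$ contains a cube of $n^d$ consecutive lattice points, all within $C_1n$ of $x$. Then $\eta_x=\delta_x-\sum_l\chi_l(x)\delta_l$ satisfies

$$|\eta_x(e^{a\cdot(\,\cdot\,-x_0)})|\le e^{-c_2\sigma^2}\qquad(a\in\mathbb C^d,\ |a|\le c_2/\sigma^2).$$

*Proof:* With $\xi_j=\xi+2\pi j$, Poisson summation gives

$$\Theta(\xi):=\sum_{k\in\mathbb Z^d}g(k)e^{-ik\cdot\xi}=(\pi\sigma^2)^{d/2}\sum_{j\in\mathbb Z^d}e^{-\sigma^2\xi_j\cdot\xi_j/4}.$$

For real $\xi$ we have $\Theta(\xi)\ge e^{-d\pi^2\sigma^2/4}$, and the $j$th term is at most $e^{(d\pi^2-|\xi_j|^2)/4}$ times the whole sum. Replacing $\xi$ by $\xi+ia$ with $|a|\le\gamma$ changes its exponent by at most $c_0(1+|\xi_j|)$, provided $c_0\le1$. Hence, for small $c_0$,

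$$|\Theta(\xi+ia)-\Theta(\xi)|\le\tfrac12\Theta(\xi).\tag{2}$$

We now use the conjugation device of Combes and Thomas [19]. For real $a$ with $|a|\le\gamma$, let $\Gamma_a=(g(k-l)e^{a\cdot(k-l)})_{k,l\in\mathcal L}$. Parseval's identity and (2) give

$$\operatorname{Re}\langle\Gamma_aw,w\rangle\ge\tfrac12e^{-d\pi^2\sigma^2/4}|w|^2 .$$

Thus $|\Gamma_{kl}^{-1}|e^{a\cdot(k-l)}\le2e^{d\pi^2\sigma^2/4}$. Taking $a$ parallel to $k-l$, and then summing against $g$, proves 1).

For 2), define $\nu$ by $\sum\nu_le^{-il\cdot\xi}=\Theta(0)/\Theta(\xi)$. Then $\nu*g=\Theta(0)\delta_0$ on $\mathbb Z^d$. The bounds follow from (2) and a shift of contour.

For 3), let $w\in\mathbb R^d$ and let $\psi$ be the error in interpolating $g(\cdot-w)$ on $\mathcal L$. Interpolation is an orthogonal projection in the reproducing kernel Hilbert space of $g$, so $\psi$ has norm at most one there. Fourier inversion and the Cauchy–Schwarz inequality give $|\psi(u)|\le e^{2|\operatorname{Im}u|^2/\sigma^2}$. Given $L>C_1$, take $c_1=1/(8dL^2)$. Then $|\psi|\le e^n$ on the polydisc of radius $Ln$ about $x$.

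Let $\Pi_i$ be polynomial interpolation in the $i$th variable at the $n$ coordinates of the cube. Its Lebesgue function at $x_i$ is at most $(2C_1n)^{n-1}/(n-1)!\le(2eC_1)^n$. Hermite's formula bounds its error on $\psi$ by $(C_1/(L-C_1))^ne^n$. Since $\psi$ vanishes on the cube,

$$\psi=\sum_{i=1}^d\Pi_1\cdots\Pi_{i-1}(1-\Pi_i)\psi .$$

For a large fixed $L$, this gives $|\psi(x)|\le de^{-n}$. Part 1) also gives $|\psi(x)|\le e^{C\sigma^2-\gamma|w-x_0|}$. A weighted geometric mean of these bounds yields, for small $c_2$,

$$|\eta_x(g(\cdot-w))|=|\psi(x)|\le e^{-3c_2\sigma^2-2c_2|w-x_0|/\sigma^2}.$$

To finish, apply $\eta_x$ in the variable $u$ to

$$e^{a\cdot(u-x_0)}=(\pi\sigma^2)^{-d/2}e^{-\sigma^2a\cdot a/4}\int e^{a\cdot(w-x_0)}g(u-w)\,dw.\qquad\blacksquare$$

### B. Gaussians Annihilated by One Functional

We use the following theorem of Ax [20]. If holomorphic germs $\zeta_1,\dots,\zeta_n$ on $\mathbb C^d$ are linearly independent over $\mathbb Q$ modulo constants, then

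$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\zeta_1,\dots,\zeta_n,e^{\zeta_1},\dots,e^{\zeta_n})\ge n+\operatorname{rank}(\partial\zeta_i/\partial z_j).\tag{3}$$

*Lemma 4:* For each $m\ge2$ there are a finite set $P\subset\mathbb R^d$ containing $0$, a functional $\lambda=\sum_{p\in P}\lambda_p\delta_p$, disjoint balls $O_p$ about the points $p\in P$, and a real-analytic function $b>0$ on their union, with the following properties. Write $g_z(u)=e^{-b(z)(u-z)\cdot(u-z)}$.

1) $\lambda(Q)=Q(0)$ for every polynomial $Q$ of degree at most $m$.

2) $\lambda(g_z)=0$ for all $z\in\bigcup_pO_p$.

3) Let $\mu$ be a finite linear combination of values and derivatives at points of $P$. If $\mu(1)=0$ and $\mu(g_z)=0$ for all $z\in O_0$, then $\mu=0$.

*Proof:* Take a unisolvent set $T_0$ for degree $m$, translated so that none of its Lagrange polynomials vanishes at $0$. Their values at $0$ are nonzero weights satisfying 1). Add the point $0$, and one further point if necessary, with small nonzero weights, and correct the weights on $T_0$. This gives a functional $\sum_{\tau\in T}a_\tau\delta_\tau$ satisfying 1), with $|T|$ odd and all $a_\tau\ne0$.

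Fix a unit vector $e$ and replace each $\delta_\tau$ by

$$\tfrac{11}2\delta_{\tau-\varepsilon e}-10\,\delta_\tau+\tfrac{11}2\delta_{\tau+\varepsilon e}.$$

For small $\varepsilon$, a small correction of the $a_\tau$, $\tau\in T_0$, restores 1). Let $p$ belong to the triple of $\tau$ and put $s=e^{-b'}$. As $\varepsilon\to0$, the function $b'\mapsto\sum_{p'}\lambda_{p'}e^{-b'|p-p'|^2/\varepsilon^2}$ converges locally in $C^1(0,\infty)$ to

$$a_\tau(11s-10)\qquad\text{or}\qquad a_\tau\big(\tfrac{11}2(1+s^4)-10s\big).$$

Both have a simple zero with $0<s<1$. For the second, note that the bracket is strictly convex, positive at $0$ and negative at $3/4$. Fix $\varepsilon$ so small that these zeros persist.

Next move the nonzero points slightly so that they are linearly independent over $\mathbb Q$, and correct the weights once more. The resulting set $P$ has odd cardinality, contains a unisolvent set, and has all $\lambda_p\neq0$. The implicit function theorem at the simple zeros gives $b$ and proves 2).

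For 3), put $\zeta_p=a\cdot p-b|p|^2$, regarding $(a,b)\in\mathbb R^{d+1}$ as independent variables. Then

$$\mu(e^{a\cdot u-b\,u\cdot u})=\sum_pQ_p(a,b)e^{\zeta_p}$$

with polynomials $Q_p$. The map $z\mapsto(2b(z)z,b(z))$ embeds $O_0$ as a hypersurface $\Sigma$, on which

$$\sum_p\lambda_pe^{\zeta_p}=0,\qquad\sum_pQ_pe^{\zeta_p}=0.\tag{4}$$

The functions $\zeta_p|_\Sigma$, $p\ne0$, are linearly independent over $\mathbb Q$ modulo constants. Otherwise the independence of the points would place $\Sigma$ in a hyperplane, and the first relation in (4) would hold on that hyperplane. There the exponentials would fall into classes of proportional functions, each with at least two members. Two of them are proportional exactly when their points $(p,-|p|^2)$ differ by a normal vector to the hyperplane. A line meets a paraboloid in at most two points. Thus $|P|$ would be even, a contradiction.

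By unisolvence, the $\zeta_p$ span all linear forms in $(a,b)$, so their Jacobian on $\Sigma$ has rank $d$. By (3), the field generated by the $\zeta_p$ and $e^{\zeta_p}$ has transcendence degree at least $|P|-1+d$. Fix $p_*\ne0$. By the first relation in (4), this field is generated by $a_1,\dots,a_d,b$ and the $e^{\zeta_p}$ with $p\ne0,p_*$. There are exactly $|P|-1+d$ of these, so they are algebraically independent. Eliminating $e^{\zeta_{p_*}}$ from (4) now shows that $Q_p=\lambda_pQ$ for one polynomial $Q$.

The operator $\partial_b+\Delta_a$ annihilates $e^{a\cdot u-b\,u\cdot u}$. Applying it to $Q\sum\lambda_pe^{\zeta_p}$ gives

$$\partial_bQ+\Delta_aQ+2p\cdot\nabla_aQ=0\qquad(p\in P).$$

Since $P$ contains $0$ and spans $\mathbb R^d$, the polynomial $Q$ is constant. Its value is $\mu(1)=0$. Hence $\mu$ annihilates all exponentials, and $\mu=0$. ■

Let $\Xi=\{\xi\in\mathbb N_0^d:\sum\xi_i\le m\}$. This set is unisolvent for degree $m$. Let $\mathcal B$ be the Banach space of holomorphic functions on $|\operatorname{Im}u|<1$ with finite norm $\|v\|_{\mathcal B}=\sup e^{|u|}|v(u)|$.

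*Lemma 5:* There are finitely many distinct points $z_j\in O_0\setminus P$ and constants $C,A$ with the following property. For all small $\rho>0$ and all $z_j'$ sufficiently close to $z_j$, put $Z=(P+\rho\Xi)\cup\{z_j'\}_j$. Then every $v=\sum_{z\in Z\setminus\{0\}}w_zg_z$ satisfies

$$\|v\|_{\mathcal B}\le C\Big(\max_{p\in P,\ \xi\in\Xi}|\partial^\xi v(p)|+\max_j|v(z_j')|\Big),\qquad\max_z|w_z|\le C\rho^{-A}\|v\|_{\mathcal B}.$$

*Proof:* We first take the limit of the span as $\rho\to0$, as in the study of flat RBFs [21]. The $|P||\Xi|-1$ functions $g_{p+\rho\xi}$, $(p,\xi)\ne(0,0)$, depend analytically on $\rho$ in $\mathcal B$. They are linearly independent for small $\rho\neq0$. Hence some determinant of their point values has a zero of finite order, possibly zero, at $\rho=0$.

If a nontrivial combination vanishes at $\rho=0$, replace one function occurring in it by that combination divided by $\rho$. This lowers the order of the zero by one. After finitely many steps we have an analytic basis $\psi_i(\rho)$ of the span that is still independent at $\rho=0$. Its coefficients in the original Gaussians are $O(\rho^{-A})$.

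Start with $E=\operatorname{span}\{\psi_i(0)\}$ and with the space $\mathcal N=\mathcal J$ spanned by the functionals $v\mapsto\partial^\xi v(p)$. Let $\mathcal K\subset E$ be the annihilator of $\mathcal N$, and let $\mathcal A\subset\mathcal N$ be the annihilator of $E$. We shall enlarge $E$ and $\mathcal N$ while keeping

$$\dim\mathcal N=\dim E+1,\qquad\mathcal A\subset\mathcal J .$$

The first condition gives $\dim\mathcal A=\dim\mathcal K+1$.

Suppose $0\ne\psi\in\mathcal K$. Then $\dim\mathcal A\ge2$, so there is a nonzero $\mu\in\mathcal A$ with $\mu(1)=0$. By Lemma 4 and analyticity, some $z\in O_0$ satisfies both $\mu(g_z)\ne0$ and $\psi(z)\ne0$. Adjoin $g_z$ to $E$ and $\delta_z$ to $\mathcal N$. Both dimensions increase by one. A functional in the new $\mathcal A$ annihilates $\psi$, so its coefficient of $\delta_z$ is zero. The new $\mathcal A$ is therefore contained in the old one, and it excludes $\mu$.

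After finitely many steps, $\mathcal K=0$. The adjoined points are the $z_j$. The functionals are now injective on the span of the independent functions $\psi_i(0)$ and $g_{z_j}$. Both properties persist uniformly for small $\rho$ and $z_j'-z_j$, which proves the two inequalities. ■

### C. One Level of Neurons

Call a finite set $Y$ *$\ell$-admissible* if its points are at least $\ell$ apart and $B(y,\ell)\subset\Omega$ for all $y\in Y$. The empty set is allowed.

*Lemma 6:* There is an integer $\varkappa\ge1$, depending only on $\Omega$, with the following property. For each integer $S\ge1$ put $\omega=\varkappa S$. There is $K=K(S)\ge\omega$ such that, whenever $t\ge K$ and $t^3\ell\le r_0$, every $t^3\ell$-admissible set $Y$ has an $\ell$-admissible extension $Y'\supset Y$, with widths in $[\ell,t^3\ell]$ assigned to $Y'\setminus Y$, for which the following holds.

Move each $y\in Y'$ to any point $\tilde y\in\mathbb R^d$ with $|\tilde y-y|\le t^{-K}\ell$. Let $v$ be any combination, with weight vector $w$, of the Gaussians with the assigned widths centered at $\tilde y$, $y\in Y'\setminus Y$. For entire $F$, put

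$$G=F+v,\qquad\beta=\max_{y\in Y'}|G(\tilde y)|,\qquad M=\|F\|_{t^3\ell}.$$

Then

$$\|G\|_\ell\le K(t^\omega\beta+t^{-S}M),\tag{5}$$

$$\max_{y\in Y}|F(\tilde y)|\le K(\beta+t^{-\omega-S}M),\tag{6}$$

$$\|w\|_\infty\le t^K(\beta+M).\tag{7}$$

The essential point is that the factor of $\beta$ in (6) is independent of $t$.

*Proof:* Rescale so that $\ell=1$. Apply Lemma 3 with $C_1=4\sqrt d/c_\Omega$, and set

$$\sigma^2=\frac{S\ln t}{c_2},\qquad\varkappa=\Big\lceil\frac{C_0+1}{c_2}\Big\rceil,\qquad m=\omega+S .$$

Thus $e^{-c_2\sigma^2}=t^{-S}$. For large $t$, the product of $e^{C_0\sigma^2}$ with any fixed constant and any fixed power of $\sigma$ is at most $t^\omega$. In this proof, constants depend only on $\Omega$ and $S$, and $t$ is large. Until Step 5 we take $\tilde y=y$.

*Step 1: Nodes and widths.* For each $y\in Y$, use Lemma 5 with $\rho=1/t$. Choose $z'_j$ within $\sqrt d/t^2$ of $z_j$ so that the *special points* $y+t^2z_j'$ lie in $\mathbb Z^d$. The block of $y$ is $y+t^2Z$. Its point $y+t^2z$, $z\ne0$, receives the Gaussian $g_z((\cdot-y)/t^2)$.

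Call $y+t^2p$, $p\in P$, a *cluster center*, and $y+t^2p+t\xi$, $\xi\in\Xi$, a *cluster node*. Let $\mathcal L$ consist of all $l\in\mathbb Z^d$ with $B(l,1)\subset\Omega$ whose distance from every cluster center is at least $(m+1)t$. It contains all lattice points within distance $t$ of a special point. Give its nonspecial points the width $\sigma$. Let $Y'$ consist of $\mathcal L$ and the cluster nodes. This set is 1-admissible, and all widths lie in $[1,t^3]$.

Write $G=H+v^0$, where $v^0$ collects the Gaussians of width $\sigma$ and

$$H=F+\sum_{y\in Y}v_y((\cdot-y)/t^2)$$

contains the blocks. Put $V=\max_y\|v_y\|_{\mathcal B}$ and $D=M+V$. Since $Y$ is $t^3$-separated, $\|H\|_{t^2}\le CD$. With $H_y(u)=H(y+t^2u)$ and $F_y(u)=F(y+t^2u)$,

$$H_y=F_y+v_y+O(e^{-t/2}V)\tag{8}$$

on each fixed bounded part of the strip $|\operatorname{Im}u|<1$.

Call a quantity *negligible* if it is $O(t^{-k}(\beta+D))$ for every $k$. On $\mathcal L$ we have $|v^0|\le\beta+CD$. By Lemma 3, the weights of $v^0$ are at most $t^\omega(\beta+CD)$. Cluster nodes have distance at least $t$ from $\mathcal L$, so $v^0$ is negligible there.

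*Step 2: Estimates on the lattice.* Let $x_0\in\Omega$, and let $\eta$ be a finitely supported complex measure on $\Omega_1$ such that

$$\int|u-x_0|^m\,d|\eta|\le t^\omega,\qquad|\eta(e^{a\cdot(\,\cdot\,-x_0)})|\le\epsilon\quad(|a|\le c_2/\sigma^2).$$

Cauchy's estimate in $a$ bounds its moments of order $j$ about $x_0$ by $C\epsilon\sigma^{2j}$. The Taylor coefficients of $H$ of order $j$ at $x_0$ are $O(Dt^{-2j})$. The remainder after degree $m-1$ is at most $CD(|u-x_0|/t^2)^m$ throughout $\Omega_1$. Therefore

$$|\eta(H)-\eta(1)H(x_0)|\le CD(\epsilon\sigma^2t^{-2}+t^{\omega-2m}).\tag{9}$$

First let $x\in\Omega_1$ be farther than $(m+2)t$ from all cluster centers. Choose $x_0\in\Omega$ with $|x-x_0|<1$. Property (1), with radius $(n+2)\sqrt d/c_\Omega$, supplies the cube required in Lemma 3. This cube belongs to $\mathcal L$ because $C_1n<t$. Apply (9) to $\eta_x$ with $\epsilon=t^{-S}$. Since $\eta_x(v^0)=0$, we have $G(x)=\eta_x(H)+\sum_l\chi_l(x)G(l)$, and so

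$$|G(x)|\le t^\omega\beta+Ct^{-S}D.\tag{10}$$

Next let $z$ be a special point, and take $\eta=\sum_{|l|\le t}\nu_l\delta_{z+l}$. The function $v^0$ has no Gaussian centered at $z$, so the untruncated sum annihilates it. Hence $\eta(v^0)$ is negligible. Also $|\eta(G)|\le t^\omega\beta$ and $\eta(1)=1+O(t^{-k})$ for every $k$. Using (9) with $x_0=z$ and $\epsilon=3$ gives

$$|H(z)|\le C(t^\omega\beta+D/t).\tag{11}$$

*Step 3: Estimates on the clusters.* The function $H_y$ is bounded by $CD$ on the complex unit ball about $p\in P$. On $p+\Xi/t$ it is bounded by $\beta$ plus a negligible term. Its Taylor polynomial of degree $m$ at $p$ is therefore $O(\beta+t^{-m-1}D)$ on $p+\Xi/t$. By unisolvence,

$$|\partial^\xi H_y(p)|\le C(t^m\beta+D/t)\qquad(\xi\in\Xi),\tag{12}$$

and, on the complex ball of radius $(m+3)t$ about any cluster center,

$$|H|\le C(\beta+t^{-m-1}D).\tag{13}$$

Lemma 5, together with (8), (11) and (12), gives $V\le C(t^m\beta+D/t+M)$. Consequently,

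$$D\le C(t^m\beta+M).\tag{14}$$

*Step 4: The three inequalities.* Let $x\in\Omega_1$ be within $(m+2)t$ of a cluster center. Then

$$|G(x)|\le|H(x)|+\sum_l|\chi_l(x)|\,(\beta+|H(l)|)\le Ct^\omega(\beta+t^{-m-1}D).$$

Here we used (13) for $|l-x|\le t$. The remaining terms are negligible by Lemma 3. Combining this with (10) and (14) proves (5).

By construction, $\lambda(v_y)=0$. By (8) and the bound at the cluster nodes, $|\lambda(F_y)|\le C\beta$ plus a negligible term. The function $F_y$ is bounded by $M$ on the complex ball of radius $t$ about $0$. Since $\lambda$ reproduces polynomials of degree $m$,

$$|\lambda(F_y)-F(y)|\le Ct^{-m-1}M .$$

With (14), this proves (6). Finally, Step 1, Lemma 5 and (14) give $\|w\|_\infty\le t^{A'}(\beta+M)$ for some $A'=A'(S)$.

*Step 5: Moving the nodes.* The centers are 1-separated and the widths lie in $[1,t^3]$. The gradients of the Gaussians therefore have total modulus at most $Ct^{3d}$ on $|\operatorname{Im}x|\le2$. Let $\beta'$ be the nodal maximum before moving, with the same weights. Moving centers and nodes by at most $t^{-K}$ changes $v$ on $\Omega_1$, and the nodal values of $F$ and $G$, by at most

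$$Ct^{-K}(M+t^{3d}\|w\|_\infty)\le Ct^{A'+3d-K}(\beta'+M).$$

For $K\ge A'+3d+m+1$ this is at most $t^{-m}(\beta'+M)$. In particular, $\beta'\le2\beta+2t^{-m}M$. Hence (5)–(7) hold after moving, for a sufficiently large $K$. ■

### D. New Algorithm for the Widths

We may assume that $K(S)$ is nondecreasing. Choose integers $S_i\to\infty$ with $S_0=8\varkappa$ and $S_{i+1}-S_i\in\{0,1\}$, increasing so slowly that

$$K_i:=K(S_i)\le K_0\sqrt{\ln(i+3)}.\tag{15}$$

Put $\omega_i=\varkappa S_i$ and $t_i=2^it_0$. Take $t_0$ so large that $t_i\ge\max(2^{8\varkappa},8K_{i+1})$ for all $i$. Define

$$\Lambda=\sup_{i\ge0}\frac{t_i^{K_i}}{(t_0\cdots t_{i-1})^3},\qquad\ell_0=\Lambda h,\qquad\ell_{i+1}=t_i^3\ell_i .$$

By (15), $\Lambda$ is finite and depends only on $\Omega$. Moreover, $h\le t_i^{-K_i}\ell_i$ for every $i$.

Let $J$ be the largest index with $\ell_{J+1}\le r_0$, and put $J=-1$ if $\ell_1>r_0$. For $J\ge0$ we have $\ell_{J+1}\ge2^{3J(J+1)/2}h$. Hence

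$$J\le C\sqrt{\ln N}.\tag{16}$$

Let $q$ be the least distance between two nodes, and put $L=4K_0t_0^{\omega_0}$. By a packing argument, there is $\theta\in(0,1)$, depending only on $\Omega$, such that

$$\sum_{k\ne i}e^{-|x^i-x^k|^2/(\theta q)^2}\le\frac1{4L},\qquad\sum_ke^{-|x-x^k|^2/(\theta q)^2}\le2\quad(x\in\mathbb R^d).\tag{17}$$

The widths are now assigned as follows.

> **Procedure** Node-dependent widths
>
> 1. Set $Y_{J+1}=\emptyset$.
> 2. For $i=J,\dots,0$, apply Lemma 6 to $Y_{i+1}$ with parameters $S_i,t_i,\ell_i$. This gives $Y_i$ and the widths on $Y_i\setminus Y_{i+1}$.
> 3. Move each $y\in Y_0$ to a nearest node $\tilde y\in X$, and give that node the width of $y$.
> 4. Give every remaining node the width $\theta q$.

The moves have length at most $h$, so Lemma 6 applies on every level. The moved points are distinct because $\ell_0>2h$. We call the neurons of step 4 *narrow*. Very narrow components are also used to absorb residuals in [22].

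## IV. Error, Stability and Complexity

### A. Proof of Theorem 1

If $J=-1$, all neurons are narrow, $\Phi$ is diagonally dominant by (17), and $h$ is bounded below by a constant. The theorem is then immediate. Assume $J\ge0$.

Take any network. Let $v_i$ be its part on level $i$, and put $U_i=v_i+\dots+v_J$ and $U_{J+1}=0$. We estimate $U_0$ first and add the narrow neurons afterwards.

Let $f\in C^r(\mathbb R^d)$. Convolve $f$ with dilates of a fixed Schwartz function whose Fourier transform is supported in the unit ball and equals one near $0$. This gives entire functions $f_0,\dots,f_J$, with $f_i$ band-limited to $1/\ell_{i+1}$, such that

$$\sup_{\mathbb R^d}|f-f_i|\le C_r\ell_{i+1}^r\|f\|_{C^r}.$$

Put $f_{J+1}=0$. The same bound holds for this index because $\ell_{J+2}>r_0$. A bounded function band-limited to $1/\ell$ grows by at most a factor $e$ on $|\operatorname{Im}x|\le\ell$. Hence

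$$\delta_i:=\|f_i-f_{i+1}\|_{\ell_{i+1}}\le C_r\ell_{i+2}^r\|f\|_{C^r}.\tag{18}$$

Define

$$\alpha_i=t_i^{-\omega_i}\|U_i-f_i\|_{\ell_i},\qquad\beta_i=\max_{y\in Y_i}|(U_i-f_i)(\tilde y)|,$$

with $\alpha_{J+1}=\beta_{J+1}=0$. Apply Lemma 6 with $F=U_{i+1}-f_i$ and $v=v_i$. Then $M\le t_{i+1}^{\omega_{i+1}}\alpha_{i+1}+\delta_i$. Our parameters satisfy

$$K_i\,t_i^{-\omega_i-S_i}\,t_{i+1}^{\omega_{i+1}}\le K_i\,2^{\omega_i+\varkappa}\,t_i^{\varkappa-S_i}\le t_i^{-S_i/2}.$$

Thus (5) and (6) give, for $0\le i\le J$,

$$\begin{aligned}\alpha_i&\le K_i\beta_i+t_i^{-S_i/2}\alpha_{i+1}+K_i\delta_i,\\ \beta_{i+1}&\le K_i\beta_i+t_i^{-S_i/2}\alpha_{i+1}+2K_i\delta_i.\end{aligned}\tag{19}$$

Let $W_0=1$, and choose any numbers $W_i$ with

$$8K_i\le W_{i+1}/W_i\le t_i^{S_i/4}.$$

Let $\alpha^*$, $\beta^*$ and $\delta^*$ be the maxima over $0\le i\le J$ of $\alpha_i/(K_iW_i)$, $\beta_i/W_i$ and $\delta_i/W_i$. Note that $t_i^{-S_i/4}K_{i+1}\le1/8$. The first line of (19) gives $\alpha^*\le\beta^*+\delta^*+\alpha^*/8$, so $\alpha^*\le2(\beta^*+\delta^*)$. The second line gives

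$$\frac{\beta_{i+1}}{W_{i+1}}\le\frac{\beta^*}8+\frac{\alpha^*}8+\frac{\delta^*}4\le\frac{\beta^*+\delta^*}2 .$$

It follows that

$$\beta^*\le\max(\beta_0,\delta^*),\qquad\alpha^*\le4(\beta_0+\delta^*).\tag{20}$$

*Accuracy of $U_0$.* Choose $W_{i+1}/W_i=t_i^{S_i/4}$. Then

$$\frac{\ell_{i+2}^r}{h^rW_i}=\Lambda^r(t_0t_1)^{3r}\prod_{j<i}(4t_j)^{3r}t_j^{-S_j/4}.$$

For each $r$ this is bounded in $i$, because $S_j\to\infty$. By (18), $\delta^*\le C_rh^r\|f\|_{C^r}$. Hence (20) gives

$$\sup_\Omega|U_0-f|\le L\max_{y\in Y_0}|(U_0-f)(\tilde y)|+C_rh^r\|f\|_{C^r}.\tag{21}$$

*Weights of $U_0$.* Take $f=0$ and $W_{i+1}/W_i=8K_i$. By (7) and (20), the weights on level $i$ are at most

$$t_i^{K_i}\big(W_i+4K_{i+1}t_{i+1}^{\omega_{i+1}}W_{i+1}\big)\beta_0 .$$

By (15), (16) and $\omega_i\le K_i$, this is at most

$$\exp\big(C(J+1)\sqrt{\ln(J+3)}\big)\,\beta_0\le\exp\big(C'\sqrt{\ln N\ln\ln N}\big)\,\beta_0.\tag{22}$$

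*The narrow neurons.* Let $s$ be their largest weight in absolute value. Suppose the whole network $\varphi$ is bounded by $B$ on $X$. By (17), $|U_0|\le B+s/(4L)$ at the nodes $\tilde y$. By (21) with $f=0$, it follows that $\sup_\Omega|U_0|\le LB+s/4$. Evaluating at the narrow nodes gives

$$s\le B+\sup_\Omega|U_0|+\frac s{4L}\le2LB+\frac s2 .$$

Thus $s\le4LB$, $\beta_0\le2B$ and $\sup_\Omega|\varphi|\le10LB$. With (22), every weight is at most $B\exp(C\sqrt{\ln N\ln\ln N})$. Taking $B=0$ shows that $\Phi$ is injective, hence invertible. This proves 1) and bounds $\|\Phi^{-1}\|_\infty$.

On level $i$ the centers are $\ell_i/2$-separated and the widths are at most $t_i^3\ell_i$. Therefore

$$\|\Phi\|_\infty\le2+C\sum_{i\le J}t_i^{3d}\le e^{C(J+1)},$$

which proves 3).

Finally let $\varphi=I_Xf$. At the nodes $\tilde y$ we have $|U_0-f|\le s/(4L)$, so (21) gives

$$\sup_\Omega|U_0-f|\le s/4+C_rh^r\|f\|_{C^r}.$$

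The narrow nodes give $s\le\sup_\Omega|U_0-f|+s/(4L)$. Hence $s\le2C_rh^r\|f\|_{C^r}$, and (17) yields 2). ■

### B. Algorithm Complexity

We use [23, Theorem 1], which refines Sherman's method [24], in the following form. Let $E$ be an $N\times N$ matrix with $\operatorname{nnz}(E)\ge N$ nonzero entries and $\|E\|_\infty\ge1$. For any vector $b$, one can deterministically find $x\in[-1,1]^N$ minimizing $\|Ex-b\|_\infty$ to within $\epsilon$ in $O(\operatorname{nnz}(E)\,\|E\|_\infty\,\epsilon^{-1}\ln N)$ operations.

*Proof of Corollary 2:* We may assume that $N$ is large and $\max_X|f|=1$. Form $\tilde\Phi$ by deleting the entries of $\Phi$ below $N^{-k-2}$. By the bounds on separation and width, level $i$ contributes at most $C(t_i^3\sqrt{\ln N})^d$ entries to each row. The narrow neurons contribute at most $C(\ln N)^{d/2}$. By (16), there are $N^{1+o(1)}$ entries in total. They can be found in $N^{1+o(1)}$ operations by sorting the centers of each level, and the narrow centers, into cubes whose side is the corresponding cutoff distance.

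Both $\|\Phi\|_\infty$ and $\|\Phi^{-1}\|_\infty$ are at least one, so both are at most $R_N$. Since $\|\Phi-\tilde\Phi\|_\infty\le N^{-k-1}$, we have $\|\tilde\Phi^{-1}\|_\infty\le2R_N$. Take $E=2R_N\tilde\Phi$ and $\epsilon=1/2$, and let $b$ be the current residual divided by its maximum norm. The minimum over the box is zero, so one call halves the residual, at cost $N^{1+o(1)}$.

After $O(\ln N)$ calls, the residual for $\tilde\Phi$ is at most $N^{-k}$ and the weights are at most $4R_N$. The residual for $\Phi$ is then $O(N^{-k})$. Part 1) of Theorem 1 completes the proof. ■

Taking $k=r/d$ and recalling $h\ge cN^{-1/d}$, we see that the trained network also has error $O(h^r)$.

### C. Discussion on the Algorithm

The condition number in Theorem 1 is that of the original Gaussian matrix, with no preconditioner or change of basis. There is no conflict with [6], whose argument needs a symmetric positive definite kernel. Our matrix is nonsymmetric, and the proof never assumes that it is definite.

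The bias term of [1], [2] can be included. If $w_0$ is the mean of the data, apply the theorem to $f-w_0$.

The result is asymptotic. The constant $\Lambda$ is very large, so most neurons are narrow, and the wider levels appear only for very small $h$. Lemmas 4 and 5 use generic choices for which we give no numerical bounds, and Corollary 2 does not count the cost of making them. We report no simulations and make no claim about performance at practical sizes.

## V. Conclusion

On a fixed bounded Lipschitz domain, a Gaussian network with one neuron per node can have a bounded Lebesgue constant, optimal accuracy for every finite smoothness, and a maximum-norm condition number $N^{o(1)}$. This holds for arbitrary nodes, with widths that do not depend on the data values. Given these widths, training takes almost linear time. The power-law trade-off seen with a common width is therefore not forced by the architecture.

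Two questions remain. We do not know the slowest possible growth of the condition number under parts 1) and 2) of Theorem 1. It would also be useful to find a version of the construction with moderate constants.
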